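\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}[1]{\mathbf{1}[#1]}
\newcommand{\Hit}{\mathrm{Hit}}
\newcommand{\Skip}{\mathrm{Skip}}
\newcommand{\gap}{\mathrm{gap}}

\title{Tight Query Bounds for Submodular Local Search\\ Subject to a Cardinality Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local search is a basic tool of submodular maximization and a bottleneck in its fast algorithms. When $k$ out of $n$ elements are to be chosen, classical local search runs until no swap improves the value by a factor of $1+\eps/k$, and it makes $O(nk^2/\eps)$ value queries. Recent algorithms gain speed by weakening this stopping condition. We prove that this is unavoidable. For $k\le n^{1-\Omega(1)}$ and $1/\mathrm{poly}(n)\le\eps\le1-\Omega(1)$, every randomized algorithm that finds such a local optimum needs $\Omega(nk^2/\eps)$ queries, and with polynomially many queries it needs $\Omega(k/\eps)$ adaptive rounds. For monotone functions and constant $\eps$ we find three regimes: the complexity is $\Theta(nk^2)$ for $\eps<1/2$, $\tilde\Theta(nk)$ for $4/5\le\eps<1$, and $O(n)$ for $\eps>1$. We also study the two relaxations in use. The first has complexity $\Theta(nk)$. The second, for which Tukan, Mualem and Feldman use $O_\eps(n+k^2)$ queries, can be met with $O(n/\eps)$ queries.
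\end{abstract}

\section{Introduction}

Many tasks in machine learning, from data summarization to recommendation, ask for a small subset of a large collection $\cN$ of $n$ items. The quality of a subset is often measured by a function $f\colon2^{\cN}\to\mathbb{R}_{\ge0}$ with diminishing returns. Writing $f(u\mid A)=f(A\cup\{u\})-f(A)$, we call $f$ \emph{submodular} if $f(u\mid A)\ge f(u\mid B)$ whenever $A\subseteq B$ and $u\notin B$. We call it \emph{monotone} if all these marginals are non-negative. Evaluating $f$ is usually the dominant cost, so algorithms are compared by their number of value queries.

For monotone functions and sets of size at most $k$, Nemhauser et al.~\cite{NWF} analyzed two methods. The greedy algorithm has the optimal approximation ratio $1-1/e$~\cite{NW}. Local search, which swaps elements for as long as this helps, has ratio $1/2$. The cost of the first method is well understood: $O(n)$ queries come within any constant of its ratio~\cite{Lazier,LFKK}, and this is optimal up to logarithmic factors~\cite{PR}. The second method is made polynomial by accepting only swaps that gain a factor of $1+\eps/k$, a standard device~\cite{OPS}. It then makes $O(k/\eps)$ steps, each of which scans $O(nk)$ swaps.

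Local search is even more important for non-monotone functions. It gave early constant ratios for them~\cite{FMV,LMNS}, and local optima guide the $0.385$- and $0.401$-approximation algorithms of Buchbinder and Feldman~\cite{BF19,BF23} (see~\cite{AL} for the recent ratio $4/9$). When Tukan et al.~\cite{TMF} and Chen et al.~\cite{CNPK} made the ratio $0.385$ practical, the $O(nk^2/\eps)$ cost of local search was their main obstacle. Chen et al.\ reduced it to $O(nk/\eps)$, and Tukan et al.\ to $O_\eps(n+k^2)$.

Neither of these faster procedures promises a local optimum in the classical sense. The first judges a swap by two separate marginals, and the second bounds only the sum of these estimates over many swaps. This leaves a basic question open. Can a classical local optimum be found quickly too, or is the price of local search inherent?

\subsection{Our contribution}

We show that the price is inherent. For $k\le n^{1-\Omega(1)}$ and $1/\mathrm{poly}(n)\le\eps\le1-\Omega(1)$, classical local search is optimal up to a constant factor in $n$, $k$ and $\eps$ simultaneously (Theorem~\ref{thm:main}). The lower bound holds for all randomized algorithms, including those that query infeasible sets. The problem is also inherently sequential: polynomially many queries cannot solve it in $o(k/\eps)$ rounds. The table lists the query bounds; its three kinds of solutions are defined in Section~\ref{sec:prelim}.

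\begin{center}
\begin{tabular}{llll}
\toprule
Solution & Functions & Accuracy & Queries\\
\midrule
local optimum & non-negative & $\eps<1$ & $\Theta(nk^2/\eps)$\\
 & monotone & $\eps<1/2$ & $\Theta(nk^2/\eps)$\\
 & monotone & $4/5\le\eps<1$ & $\Omega(nk)$, $O(nk\log n)$\\
 & monotone & $\eps>1$ & $O(n)$\\
marginal optimum, as in~\cite{CNPK} & either class & constant $\eps<1$ & $\Theta(nk)$\\
stationary set, as in~\cite{TMF} & either class & $\eps<1$ & $O(n/\eps)$\\
\bottomrule
\end{tabular}
\end{center}

Thus, for a monotone function, a local optimum can cost $n^{3-o(1)}$ queries, although a nearly optimal approximation ratio costs only $O(n)$. The complexity jumps by a factor of $\Omega(k)$ exactly at $\eps=1$. The last row also removes the term $k^2$ from the $0.385$-approximation of~\cite{TMF}, as its authors hoped.

\medskip\noindent\textbf{Remark.} Lower bounds for \emph{exact} local optima of arbitrary functions go back to Aldous~\cite{Aldous}; see also~\cite{Aaronson}, and~\cite{BPP} for rounds. We borrow their idea of a hidden path. Planting arbitrary values on one layer of a submodular function is also known~\cite{JK,PRo}, and Babichenko et al.~\cite{BDN} proved that exact local optima are exponentially hard in auctions with submodular bidders. A planted layer, however, carries only an $O(1/k)$ fraction of the value, so it supports only $O(1/\eps)$ improving steps. Our constructions reuse this small range $\Omega(k)$ times. Revealing an instance in layers is standard in bounds on adaptivity~\cite{BS}. Stationary sets were also studied by Buchbinder and Feldman~\cite{BF24}, who find them with $\tilde O((n+k\sqrt n)/\eps)$ queries for monotone functions over any matroid of rank $k$. We know of no earlier superlinear lower bound for the problems in the table when $\eps$ is constant.

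\section{Preliminaries}\label{sec:prelim}

We write $S+u=S\cup\{u\}$, $S-u=S\setminus\{u\}$ and $x_+=\max\{x,0\}$. The function $f$ is always non-negative and submodular. A set is \emph{feasible} if it has at most $k$ elements, and $\OPT$ is the largest value of a feasible set. A feasible set $S'$ is an \emph{$r$-neighbor} of $S$ if $|S'\setminus S|\le r$ and $|S\setminus S'|\le r$. A \emph{neighbor} is a $1$-neighbor.

The \emph{score} of an element $x$ at $S$ is $\nabla_x=f(S+x)-f(S-x)$. Let $\lambda_S(S')=\sum_{x\in S'}\nabla_x-\sum_{x\in S}\nabla_x$. A feasible set $S$ is
\begin{itemize}[nosep]
\item an \emph{$\eps$-local optimum} if $f(S')-f(S)\le\eps f(S)/k$ for every neighbor $S'$;
\item an \emph{$\eps$-marginal optimum} if $\lambda_S(S')\le\eps f(S)/k$ for every neighbor $S'$;
\item \emph{$\eps$-stationary} if $\lambda_S(S')\le\eps f(S)$ for every feasible $S'$.
\end{itemize}
Each condition implies the next. Indeed, submodularity gives $f(S')-f(S)\ge\lambda_S(S')$ for neighbors, and for any feasible $S'$ the quantity $\lambda_S(S')$ is a sum of at most $k$ such quantities for neighbors.

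The \emph{query complexity} of a problem is the least worst-case number of queries of a randomized algorithm that succeeds with probability at least $2/3$ on every input. A \emph{round} is a batch of queries that depends only on the answers to earlier batches. We use one external result.

\begin{lemma}[\cite{CK}; see also~\cite{BDKP}]\label{lem:init}
A feasible set of value at least $\OPT/12$ can be found deterministically with $O(n)$ queries.
\end{lemma}

In all lower bounds we fix $\gamma\in(0,1/5)$ and assume that $k_0\le k\le n^{1-\gamma}$. The constant $k_0$ and the hidden constants may depend on $\gamma$ and on the other parameters described as fixed. In all upper bounds we assume $\OPT>0$, since otherwise every feasible set is a solution.

\section{Method}

This section presents our hard instances and algorithms, and combines them in Theorem~\ref{thm:main}. The hard instances have three ingredients.
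\begin{enumerate}
\item \textbf{Hidden swaps.} In each of $\Omega(k)$ stages, progress requires finding particular swaps, each hidden among $\Omega(nk)$ candidates. Queries that test many candidates at once reveal nothing.
\item \textbf{Keys.} The swaps of a stage lead to a \emph{key}, a set of constant size that is too unlikely to be guessed. Holding the key preserves the gain of the stage, so the swaps can be undone and the same elements can serve the next stage.
\item \textbf{No other local optima.} Every feasible set without the last key has a neighbor that is better by more than the threshold. This is easy to arrange for small $\eps$ (Appendix~\ref{app:warmup}). For $\eps$ close to $1$, each move must gain almost the average value of an element, which requires the construction of Section~\ref{sec:hard}.
\end{enumerate}

\subsection{Layered instances}

Let $f$ be determined by independent random variables $\sigma_1,\dots,\sigma_L$. We call $f$ \emph{$(L,\alpha,\alpha')$-layered} for a search problem if there are set functions $f_0,\dots,f_L$, with $f_i$ determined by $\sigma_1,\dots,\sigma_i$, and events $\Hit_i(S)$ and $\Skip_i(S)$ for all $0\le i<L$ and $S\subseteq\cN$, such that:
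\begin{enumerate}[label=(L\arabic*)]
\item $\Hit_i(S)$ is determined by $\sigma_1,\dots,\sigma_{i+1}$. Given any values of $\sigma_1,\dots,\sigma_i$, the events $\Hit_i(S)$ and $\Skip_i(S)$ have probability at most $\alpha$ and $\alpha'$, respectively.
\item If $\Skip_i(S)$ does not occur, then $S$ is not a solution and $f(S)=f_{i+1}(S)$. If $\Hit_i(S)$ does not occur either, then $f(S)=f_i(S)$.
\end{enumerate}

\begin{lemma}\label{lem:layers}
On an $(L,\alpha,\alpha')$-layered instance, an algorithm with fewer than $q$ queries succeeds with probability at most $1/4+qL\alpha'$ if $q\le L/(16\alpha)$. For any $q$, it succeeds with probability at most $qL\alpha'$ if it uses fewer than $L$ rounds.
\end{lemma}

\begin{proof}
Fix the random bits of the algorithm, and treat its output as one more query. Simulate the algorithm, for at most $q$ queries, with a counter $i$ that starts at $0$. If $\Hit_i(S)$ does not occur, answer the query $S$ with $f_i(S)$. Otherwise, answer with $f_{i+1}(S)$ and increment $i$. Stop if $i$ reaches $L$. Phase $i$ consists of the queries asked while the counter is $i$.

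Given $\sigma_1,\dots,\sigma_i$, the earlier phases are determined, and phase $i$ is a prefix of a fixed sequence of at most $q$ queries, namely the one obtained by always answering with $f_i$. Hence, $\Skip_i$ occurs for a query of this phase with probability at most $q\alpha'$, and the phase ends in a hit within $1/(8\alpha)$ queries with probability at most $1/8$. If the counter reaches $L$, then at least $L/2$ phases end within $2q/L\le1/(8\alpha)$ queries. By Markov's inequality, this has probability at most $1/4$. If it does not happen and no skip occurs, then by (L2) the simulation is the real execution and its output is not a solution.

For the second claim, treat the output as one more round, and answer round $i+1$ with $f_{i+1}$. The queries of this round are determined by $\sigma_1,\dots,\sigma_i$. Unless $\Skip_i$ occurs for one of them, for some $i$, the simulation is again the real execution and it fails.
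\end{proof}

The following family of layered instances is constructed in Appendix~\ref{app:warmup}.

\begin{theorem}\label{thm:small}
Fix integers $C,r\ge1$. There is a constant $\eps_0>0$ such that, for $n^{-1/\gamma}\le\eps\le\eps_0$, some random monotone submodular function is $(\Theta(k/\eps),O((nk)^{-r}),n^{-C})$-layered for the problem of finding a feasible set $S$ with no $r$-neighbor of value above $(1+\eps/k)f(S)$.
\end{theorem}

\subsection{Hard functions for large \texorpdfstring{$\eps$}{epsilon}}\label{sec:hard}

\begin{theorem}\label{thm:large}
Fix an integer $C\ge1$. In each of the following cases, some random non-negative submodular function is $(\Theta(k),\alpha,n^{-C})$-layered for the stated problem.
\begin{enumerate}[label=(\Roman*),nosep]
\item Finding an $\eps$-marginal optimum, for $\eps\le1-\gamma$, with $f$ monotone and $\alpha=O(1/n)$.
\item Finding an $\eps$-local optimum, for $\eps\le1/2-\gamma$, with $f$ monotone and $\alpha=O(1/(nk))$.
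\item Finding an $\eps$-local optimum, for $\eps\le1-\gamma$, with $\alpha=O(1/(nk))$.
\end{enumerate}
\end{theorem}

One construction serves all three cases. We describe it here and analyze it in Appendix~\ref{app:large}.

\paragraph{Constants.} Let $\eta=\gamma/6$, $c=\lceil(C+2)/\gamma\rceil$, $m=\lceil12c/\eta\rceil$ and $\kappa=\eta/(cm)$. Choose $\beta\ge12$ so large that
\begin{equation}\label{eq:beta}
\kappa(2\rho+c+1)\le\frac{\eta}{3m}(\beta+\kappa\rho^2)\qquad\text{for all }\rho\ge0,
\end{equation}
and let $B(\rho)=\beta+\kappa\rho(\rho+c)$. Then choose integer constants
\[
M\ge\frac{mB(m)}{\eta}\qquad\text{and}\qquad T\ge\max\Big\{2c+\frac{3M}{\eta},\ \frac{mB(m+3M/\eta)}{\eta}\Big\}.
\]

\paragraph{Elements and secrets.} Let $L$ be a sufficiently small constant multiple of $k$, rounded down. Let $G$ be the disjoint union of the following sets:
\begin{itemize}[nosep]
\item blocks $X_0,\dots,X_L$, each of size $\lfloor n/(8L+8)\rfloor$, and switches $Z_1,\dots,Z_L$, each of size $M$;
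\item a set $Y$ of size $\lfloor n/8\rfloor$, and a set $H$ of size $m$ in case (I) and of size $L$ otherwise.
\end{itemize}
For $1\le j\le L$, the secret $\sigma_j$ consists of a uniformly random key $K_j\subseteq X_j$ of size $c$ and an independent uniformly random matching $P_j\subseteq H\times Y$ of size $m$. Let $K_0=\emptyset$.

\paragraph{The penalty.} The following quantities are functions of a set $A\subseteq G$:
\begin{align*}
x_j&=(T-|A\cap X_j|)_+, & z_j&=|Z_j\setminus A|, & w_j&=x_{j-1}z_j,\\
\rho_j&=(T+m-|A\cap X_j|)_+, & y&=(M-|A\cap Y|)_+, & D&=|H\setminus A|.
\end{align*}
Stage $j\in\{1,\dots,L\}$ is \emph{on} if $w_j>0$. Let $p_j$ count the pairs $(v,u)\in P_j$ with $v\notin A$ and $u\in A$, that is, the hidden swaps of stage $j$ that have been made. Define
\[
\Pi_j=\frac{w_jy}{TM^2}\in[0,1],\qquad \varphi_j=\kappa\rho_j|K_j\setminus A|,\qquad V_j=p_j\varphi_j+(D-p_j)B(\rho_j),
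\]
\[
s=\sum_{j}\Pi_jV_j+3\sum_{i+2\le j}w_iw_j.
\]
The function $s$ leaks secrets on sets that miss many elements, so we mask it there. Let $\omega=D+\sum_jw_j$ and $\omega_0=2TM+m$. Call $A$ \emph{clear} if $\omega\le\omega_0$ and $K_{j-1}\subseteq A$ for every stage $j$ that is on. Supersets of clear sets are clear. Let $e=\sum_jw_jy(1+\rho_j)$. On clear sets, both $s$ and $e$ are bounded by a constant $\Lambda\ge1$ that does not depend on $L$. Let $Q(t)=4^t$ for integers $0\le t\le\omega_0+2$, and extend $Q$ linearly with its last slope. Put
\[
E=\Lambda^2Q(\omega)+\Lambda e,\qquad\qquad \tilde s=\begin{cases}s&\text{on clear sets,}\\E&\text{on all other sets,}\end{cases}
\]
\begin{equation}\label{eq:d}
d=\tilde s+3(D-m)_++\sum_{j=1}^L\Big(\frac{\eta}{M}x_jz_j+\one{K_j\not\subseteq A}\cdot(4^{x_j}-1)\Big).
\end{equation}

\paragraph{The function.} Let $(a,b)$ be $(0,0)$, $(1/2,0)$ and $(0,1)$ in cases (I), (II) and (III), respectively, and define
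\[
g(A)=d(\emptyset)-d(A)+a\min\{|A\cap Y|,M\}+bD.
\]
The ground set consists of $G$ and a set $F$ of \emph{fillers} that brings its size to $n$; note that $|F|>k$. In case (I) we leave $H$ out of the ground set, so that $D=m$ always. The hard function is
\[
f(S)=|S\cap F|+g(S\setminus F).
\]

Informally, the fillers charge a price of $1$ for each element of $G$. The last term of~\eqref{eq:d} forces each block to hold either its key or at least $T$ elements. Once $K_{j-1}$ is present, the other elements of $X_{j-1}$ are nearly worthless. They are traded for fillers, and stage $j$ turns on. The hidden swaps of $P_j$ then become profitable (in case (I) they are hidden additions). After these are made, $\varphi_j$ attracts the elements of $K_j$. The other elements of $X_j$ then leave, $Z_j$ fills up, and stage $j$ turns off.

\subsection{Faster algorithms}

The lower bounds disappear when only stationarity is required.

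\begin{theorem}\label{thm:stationary}
For all $k\le n$ and $\eps\in(0,1)$, Algorithm~\ref{alg:stationary} returns an $\eps$-stationary set after $O(n/\eps)$ queries in expectation.
\end{theorem}

The algorithm adds $k$ dummy elements that never affect $f$, and keeps $|S|=k$. Let $n'=n+k$ and $\gap(S)=\max_{|S'|=k}\lambda_S(S')$. Dummies have score $0$, so the real part of $S$ is $\eps$-stationary exactly when $\gap(S)\le\eps f(S)$. As in~\cite{TMF,BF24}, swaps are found by sampling. The new point is that both sides of the swap are sampled at a rate learned from a preliminary search. The proof is in Appendix~\ref{app:stationary}.

\begin{algorithm}[ht]
\DontPrintSemicolon
Let $S$ be the set of Lemma~\ref{lem:init}, padded with dummies to size $k$.\;
\While{true}{
Draw uniformly random elements, with replacement, until $n'$ draws are made or the draws include some $u\notin S$ and $v\in S$ with $\nabla_u>\nabla_v$. Let $\tau$ be the number of draws.\;
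With probability $\tau/n'$, compute all scores, and return the real part of $S$ if $\gap(S)\le\eps f(S)$.\;
Draw two fresh samples of $\tau$ elements each, with replacement. Let $u$ have the highest score outside $S$ in the first, and let $v$ have the lowest score inside $S$ in the second.\;
\lIf{both exist and $\nabla_u>\nabla_v$}{$S\gets S-v+u$}
}
\caption{\textsc{Self-Tuning-Search}$(f,k,\eps)$}\label{alg:stationary}
\end{algorithm}

By submodularity, $\lambda_S(O)\ge f(S\cup O)+f(S\cap O)-2f(S)$ for every feasible $O$. Applying this to $O$ and to $S\cap O$ shows that an $\eps$-stationary set obeys
\[
(2+\eps)f(S)\ge f(S\cup O)+f(S\cap O)\qquad\text{and}\qquad(1+\eps)f(S)\ge f(S\cap O).
\]
These are the two properties that the $0.385$-approximation of~\cite{TMF} requires from its local search. Its other step makes $O_\eps(n)$ queries, so the whole algorithm becomes linear.

For monotone functions and large $\eps$, even a local optimum can be found faster. The next theorem is proved in Appendix~\ref{app:monotone}.

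\begin{theorem}\label{thm:monotone}
Let $f$ be monotone and $k\le n$. An $\eps$-local optimum can be found deterministically with $O(n)$ queries for every constant $\eps>1$, and with probability at least $2/3$ using $O(nk\log n)$ queries for every $\eps\ge4/5$.
\end{theorem}

\subsection{Tight bounds}

\begin{theorem}[Query complexity of local search]\label{thm:main}
Fix $\gamma\in(0,1/5)$, and let $k_0(\gamma)\le k\le n^{1-\gamma}$.
\begin{enumerate}[label=(\alph*)]
\item For $n^{-1/\gamma}\le\eps\le1-\gamma$, finding an $\eps$-local optimum of a non-negative submodular function has query complexity $\Theta(nk^2/\eps)$. If also $\eps\le1/2-\gamma$, the same holds for monotone functions.
\item For $n^{-1/\gamma}\le\eps\le1-\gamma$, every algorithm for this problem with at most $n^{2/\gamma}$ queries needs $\Omega(k/\eps)$ rounds, even for monotone functions.
\item For monotone functions, the query complexity is $\Omega(nk)$ and $O(nk\log n)$ if $4/5\le\eps\le1-\gamma$, and it is $O(n)$ if $\eps\ge1+\gamma$.
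\item For $\gamma\le\eps\le1-\gamma$, finding an $\eps$-marginal optimum has query complexity $\Theta(nk)$, with or without monotonicity.
\end{enumerate}
\end{theorem}

\begin{proof}
Start from the set of Lemma~\ref{lem:init}, and repeatedly move to a neighbor that violates the required condition. Each move multiplies the value by more than $1+\eps/k$, so there are $O(k/\eps)$ moves. A move costs $O(nk)$ queries for local optima and $O(n)$ queries for marginal optima. These are the known upper bounds in (a) and (d)~\cite{TMF,CNPK}. The upper bounds in (c) are Theorem~\ref{thm:monotone}.

For the lower bounds, use Lemma~\ref{lem:layers} on the instances with $C=\lceil4/\gamma\rceil$. We only need to consider $q\le n^{2/\gamma}+1$, and $L=O(n^{1+1/\gamma})$, so $qL\alpha'=o(1)$. Hence, $\Omega(L/\alpha)$ queries and $L$ rounds are necessary. For $\eps\le\eps_0$, parts (a) and (b) follow from Theorem~\ref{thm:small} with $r=1$. For $\eps>\eps_0$ we have $1/\eps=O(1)$, and (a) follows from cases (III) and (II) of Theorem~\ref{thm:large}. Case (I) gives the remaining bounds, since every $\eps$-local optimum is an $\eps$-marginal optimum.
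\end{proof}

The same argument gives two extensions. For fixed $r$ and $n^{-1/\gamma}\le\eps\le\eps_0$, local search over $r$-neighbors has query complexity $\Theta((nk)^rk/\eps)$. For $n^{1-\gamma}<k\le n/2$, choosing $L=\Theta(n^{1-\gamma})$ in Section~\ref{sec:hard} gives a lower bound of $\Omega(n^{3-2\gamma})$ in cases (II) and (III).

\section{Conclusion}

We have shown that classical local search finds approximate local optima of submodular functions with an optimal number of queries, and that the relaxations used by recent algorithms are strictly easier problems. Some ranges remain open. For monotone functions and $1/2\le\eps<4/5$, our bounds are $\Omega(nk)$ and $O(nk^2)$. We also do not determine the complexity for non-monotone functions with $\eps\ge1$, or remove the factor $n^{o(1)}$ that separates the bounds when $k$ is linear in $n$.

\appendix

\section{A warmup construction for small \texorpdfstring{$\eps$}{epsilon}}\label{app:warmup}

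This appendix proves Theorem~\ref{thm:small}. Its notation is independent of Section~\ref{sec:hard}. Let
\[
\psi_t(x)=\min\{x,t-1\}+2\min\{x,t\}+\min\{x,t+1\}.
\]

\begin{lemma}\label{lem:slice}
If a set function $b$ takes values in $[0,1]$ and vanishes on sets of size other than $t\ge1$, then $\psi_t(|A|)+b(A)$ is monotone and submodular.
\end{lemma}

\begin{proof}
The marginal of an element that brings the size to $x$ is $4$ if $x<t$, lies in $[3,4]$ if $x=t$, lies in $[0,1]$ if $x=t+1$, and is $0$ otherwise.
\end{proof}

\paragraph{Keys and trails.} Let $c$ be a sufficiently large constant, $c'=r(c+1)$ and $J=\lfloor k/(2c)\rfloor$. Let $\ell$ be the largest multiple of $c$ for which $W=c'+2\ell+c$ is less than $1/(18\eps)$. If $\eps_0$ is small enough, then $\ell=\Theta(1/\eps)$.

Partition $\cN$ into blocks $X_1,\dots,X_J$ of size $\lfloor n/(4J)\rfloor$, a set $H$ of size $k-cJ\ge k/2$, and the remainder $Y$, of size at least $n/2$. Split each of $H$ and $Y$ into $c+1$ nearly equal parts, indexed modulo $c+1$. All the following choices are uniform and independent. For each $j$, choose a key $K_j\subseteq X_j$ of size $c$. For each $j$ and $1\le t\le\ell$, choose a \emph{link} $\Gamma_{j,t}$ made of $r$ elements of part $t$ of $H$ and $r$ elements of part $t$ of $Y$. Any $c+1$ consecutive links are disjoint. With $\Gamma_{j,t}=\emptyset$ for $t\le0$, \emph{trail} $j$ is the sequence
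\[
R_{j,0}=\emptyset,\qquad R_{j,2t-1}=\bigcup_{i=t-c}^{t}\Gamma_{j,i},\qquad R_{j,2t}=\bigcup_{i=t-c+1}^{t}\Gamma_{j,i}\qquad(1\le t\le\ell).
\]

\paragraph{The function.} Call $S$ \emph{regular} if $|S|=k$, $|S\cap X_j|=c$ for all $j$, and $|S\cap Y|\le c'$. In this case $|H\setminus S|=|S\cap Y|$. Let $R(S)=(H\setminus S)\cup(S\cap Y)$. If $S$ is regular and $j$ is the first index with $S\cap X_j\ne K_j$, define
\[
h(S)=\begin{cases}
c'-|S\cap Y|&\text{if $R(S)$ is not on trail $j$,}\\
c'+t&\text{if the last occurrence of $R(S)$ on trail $j$ is $R_{j,t}$, with $t<2\ell$,}\\
c'+2\ell+|S\cap K_j|&\text{if $R(S)=R_{j,2\ell}$.}
\end{cases}
\]
On all other sets let $h(S)=0$. Thus, $0\le h<W$. Finally, let
\[
f(S)=\psi_k(|S|)+\frac{h(S)}{2W}+\sum_{j=1}^J\Big(\psi_c(|S\cap X_j|)+\frac{\one{S\cap X_j=K_j}}2\Big)+2|S\cap H|+2\min\{|S\cap Y|,c'\}.
\]
By Lemma~\ref{lem:slice}, $f$ is monotone and submodular. Feasible sets have $f(S)\le9k$, so $\eps f(S)/k<1/(2W)$.

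\begin{lemma}\label{lem:warm}
Every feasible $S$ with $S\cap X_J\ne K_J$ has an $r$-neighbor of value at least $f(S)+1/(2W)$.
\end{lemma}

\begin{proof}
If $|S|<k$, any addition gains at least $3$.

Suppose next that $|S|=k$ and $S$ is not regular, so $h(S)=0$. If $S$ has more than $c$ elements in a block, or more than $c'$ in $Y$, then it has fewer than $c$ elements in some block or misses an element of $H$. Moving an element from the former place to the latter gains at least $2-1$. Otherwise, no block has more than $c$ elements and some block has fewer. Then $S$ meets $H\cup Y$, and moving an element from there to this block gains at least $3-2$.

Finally, let $S$ be regular, and let $j$ be the first index with $S\cap X_j\ne K_j$. If $R(S)$ is not on trail $j$, it is non-empty, and we swap an element of $S\cap Y$ for one of $H\setminus S$. If its last occurrence is $R_{j,t}$ with $t<2\ell$, we make the $r$ swaps that turn it into $R_{j,t+1}$. In both cases $h$ grows by at least $1$. If $R(S)=R_{j,2\ell}$, we swap an element of $S\cap X_j\setminus K_j$ for one of $K_j\setminus S$. Either $h$ grows by $1$, or the key is completed and $f$ grows by at least $1/2-(W-1)/(2W)$.
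\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Order the links by $j$ and then by $t$, and cut them into $L=J\ell/c=\Theta(k/\eps)$ groups of $c$ consecutive links. Let $\sigma_i$ be group $i$, together with $K_j$ if this is the last group of trail $j$. Define $f_i$ by the formula for $f$, under the convention that $S$ matches no key outside $\sigma_1,\dots,\sigma_i$ and that $R(S)$ matches no trail entry built from a link outside them.

Fix $i<L$, and let group $i+1$ belong to trail $j^*$. Let $\Hit_i(S)$ be the event that $S$ is regular and $R(S)$ contains a link of group $i+1$. Let $\Skip_i(S)$ be the event that $S\cap X_j=K_j$ for some $j\ge j^*$, or that $S$ is regular and $R(S)$ contains $c$ consecutive links of trail $j^*$ that all come after group $i$.

For regular $S$ we have $|R(S)|\le2c'$, so each link lies in $R(S)$ with probability $O((nk)^{-r})$, independently of the others. Blocks have size $\Omega(n^\gamma)$. Hence, given $\sigma_1,\dots,\sigma_i$, a hit has probability $O((nk)^{-r})$, and a skip has probability $O(Jn^{-\gamma c}+\ell n^{-c})\le n^{-C}$ for large $c$. This proves (L1).

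Suppose that there is no skip. Then $S$ is not a solution, by Lemma~\ref{lem:warm}. Moreover, $S$ matches no key of index at least $j^*$, so $h(S)$ consults only a trail of index at most $j^*$. An entry of trail $j^*$ that uses a link after group $i+1$ contains $c$ consecutive links after group $i$, so it differs from $R(S)$ when $S$ is regular. Thus, $f(S)=f_{i+1}(S)$. If there is no hit either, entries that use group $i+1$ are excluded too, and $f(S)=f_i(S)$. This proves (L2).
\end{proof}

\section{Proofs of the technical theorems}

\subsection{Proof of Theorem~\ref{thm:large}}\label{app:large}

We use the notation of Section~\ref{sec:hard}. We first prove submodularity, then describe all solutions, and finally verify the layering.

Call a set function $h$ a \emph{penalty} if it is non-negative, non-increasing and supermodular. The last condition means that the \emph{second difference} $h(A)+h(A-x-x')-h(A-x)-h(A-x')$ is non-negative for all distinct $x,x'\in A$. Sums of penalties are penalties. So are products, because in the identity
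\[
h(A)h'(A)-h(A+x)h'(A+x)=[h(A)-h(A+x)]\,h'(A)+h(A+x)\,[h'(A)-h'(A+x)]
\]
every factor on the right is non-negative and non-increasing in $A\not\ni x$.

\begin{lemma}\label{lem:penalty}
Every summand in~\eqref{eq:d}, and every summand of $s$, is a penalty.
\end{lemma}

\begin{proof}
The functions $x_j,\rho_j,y,z_j,D$ and $|K_j\setminus A|$ are penalties, and hence so are $w_j,\omega,e,\Pi_j$ and $\varphi_j$. The function $(D-m)_+$ is a penalty too. The term $\one{K_j\not\subseteq A}(4^{x_j}-1)$ depends only on $A\cap X_j$, and adding any element of $X_j$ at least halves it, which makes it a penalty. Next,
\begin{equation}\label{eq:diff}
B(\rho_j)-\varphi_j=\beta+\kappa\rho_j(\rho_j+|K_j\cap A|)=\beta+\kappa\rho_j\big(T+m-|A\cap(X_j\setminus K_j)|\big)_+
\end{equation}
is a penalty. Therefore, so is
\[
V_j=\sum_{v\in H}\one{v\notin A}\Big(\varphi_j+\one{\text{$v$ has no $P_j$-partner in $A$}}\,(B(\rho_j)-\varphi_j)\Big).
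\]
This covers everything except $\tilde s$.

Let $t=\omega(A)$, $\delta=\omega(A-x)-t$ and $\delta'=\omega(A-x')-t$. Since $\omega$ is a penalty and $Q$ is increasing, the second difference of $Q(\omega)$ is at least
\[
Q(t+\delta+\delta')-Q(t+\delta)-Q(t+\delta')+Q(t).
\]
By convexity this is non-negative, so $E$ is a penalty. It is at least $9\cdot4^t$ when $t\le\omega_0$ and $\delta,\delta'\ge1$. On clear sets let $\Delta=E-s$, so that $0\le\Delta\le\Lambda^2(4^\omega+1)$. We need two facts about a clear set $A$ and an element $x\in A$.

\emph{If $A-x$ is clear, then $\Delta(A-x)\ge\Delta(A)$.} If removing $x$ changes $\omega$ or $e$, then $E$ grows by at least $\Lambda$ and $s$ grows by at most $\Lambda$. Otherwise, $D$ and all $w_j$ are unchanged, and we claim that $s$ is unchanged. This is immediate if no stage is on or $y(A-x)=0$. In the remaining case, since $e$ is unchanged, so are $y$ and the values $\rho_j$ of the stages that are on. Hence $x\notin H\cup Y$, and each of these stages has $x\notin X_j$ or $\rho_j=0$. Thus, their values $p_j$, $\varphi_j$ and $V_j$ are unchanged.

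\emph{If $A-x$ is not clear, then $\omega(A-x)>\omega(A)$.} Otherwise, the same stages are on in both sets, and $x\in K_{j-1}$ for one such stage $j$. But then removing $x$ increases $w_j$.

The function $\tilde s$ is non-negative and non-increasing, since $s\le E$ on clear sets and supersets of clear sets are clear. Consider its second difference at $A,x,x'$. If $A-x-x'$ is clear or $A$ is not, it equals that of $s$ or of $E$. Otherwise, it equals that of $E$, minus $\Delta(A)$, plus the values of $\Delta$ on the clear sets among $A-x$ and $A-x'$. If one of these two sets is clear, the first fact shows that the total is non-negative. If neither is, the second fact shows that the second difference of $E$ is at least $9\Lambda^24^{\omega(A)}\ge\Delta(A)$.
\end{proof}

It follows that $g$ and $f$ are non-negative and submodular, and that they are monotone when $b=0$. Since $Q$ grows linearly, $d(\emptyset)=O(L)$, and hence $g=O(L)$. We fix the ratio $L/k$ so small that $g\le\eta k$.

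\begin{lemma}\label{lem:stable}
Let $S$ be a solution of the problem in Theorem~\ref{thm:large}, and let $A=S\setminus F$. Then:
\begin{enumerate}[label=(S\arabic*),nosep]
\item adding an element of $G\cap\cN$ to $A$ lowers $d$ by less than $3$;
\item removing an element of $A\setminus H$ raises $d$ by at least $5\eta$;
\item in cases (II) and (III), if $|A\cap Y|<M$, then swapping an element of $A\cap H$ for one of $Y\setminus A$ raises $d$ by at least $5\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
In all cases $\eps\le1-a-6\eta$ and $f(S)\le(1+\eta)k$, so $\eps f(S)/k\le1-a-5\eta$. A move that involves a filler has $\lambda_S(S')=f(S')-f(S)$, so we may use such moves for both kinds of solutions.

Adding a filler gains $1$, so $|S|=k$. Swapping $v\in A$ for a filler shows that $g(v\mid A-v)\ge a+5\eta$, which gives (S2). By submodularity these marginals sum to at most $g(A)\le\eta k$. Hence $|A|<k$, and $S$ contains a filler. Swapping this filler for $u$ shows that $g(u\mid A)<2$, which gives (S1) because $b\le1$. A swap as in (S3) gains $a+b$ minus the increase in $d$. This increase is therefore at least $2a+b-1+5\eta=5\eta$.
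\end{proof}

\begin{lemma}\label{lem:last}
Every solution $S$ has $S\cap X_L=K_L$.
\end{lemma}

\begin{proof}
Let $A=S\setminus F$.

\paragraph{Consequences of (S1).} The set $A$ is clear. Otherwise, either some stage $j$ is on or $D>\omega_0$, and the latter is impossible in case (I). Adding an element of $Z_j$ or of $H$, respectively, lowers $\omega$. This lowers $\tilde s$ by at least $3\Lambda^2$, contradicting (S1).

Thus $\tilde s=s$ on all supersets of $A$, and by Lemma~\ref{lem:penalty}, (S1) applies to each summand of $d$ and of $s$ separately. This gives the following facts.
\begin{enumerate}[label=(\alph*)]
\item $D\le m$, by adding an element of $H$ (in case (I), by definition).
\item Any two stages that are on are consecutive, by adding an element to the switch of one of them.
\item If $K_j\not\subseteq A$, then $x_j=0$, by adding an element of $X_j$.
\item If $z_j>0$, then $x_j<3M/\eta$, by adding an element of $Z_j$. In this case $\rho_j\le m+3M/\eta$, and so $V_j\le mB(\rho_j)\le\eta T$.
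\item If $p_j<D$, then $\Pi_j(\beta+\kappa\rho_j^2)<3$. To see this, take $v\in H\setminus A$ with no $P_j$-partner in $A$. Add its partner in case (I), and add $v$ itself otherwise. By~\eqref{eq:diff}, $V_j$ drops by at least $\beta+\kappa\rho_j^2$, and $\Pi_j$ does not grow.
\end{enumerate}

\paragraph{At most one stage is on, and its key is incomplete.} Let $i$ be the first stage that is on, if there is one, and suppose that $K_i\subseteq A$. By (d), $|A\cap X_i|>T-3M/\eta>c$, so we can remove an element of $A\cap X_i\setminus K_i$. This raises each of $x_i$ and $\rho_i$ by at most $1$. By (b), only stages $i$ and $i+1$ can be on afterwards. The new set is clear, since it contains $K_{i-1}$ and $K_i$ and has $\omega\le2TM+m$. Only three summands of $d$ can change:
\begin{itemize}[nosep]
\item $(\eta/M)x_iz_i$ grows by at most $\eta$.
\item $\Pi_{i+1}V_{i+1}$, if $i<L$, is zero when $z_{i+1}=0$, and otherwise grows by at most $V_{i+1}/T\le\eta$ by (d).
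\item $\Pi_iV_i$ grows by at most $\Pi_i(D-p_i)\kappa(2\rho_i+c+1)$, because $\varphi_i=0$. This is at most $\eta$ by (a), (e) and~\eqref{eq:beta}.
\end{itemize}
This contradicts (S2). Hence $K_i\not\subseteq A$. By (c), stage $i+1$ is off, so $i$ is the only stage that is on.

\paragraph{No stage is on, and all keys are complete.} Suppose otherwise. Let $j$ be the stage that is on or, if there is none, the first index with $K_j\not\subseteq A$. In both cases $K_{j-1}\subseteq A$, $K_j\not\subseteq A$, and all other stages are off. By (c), $x_j=0$. Therefore,
\[
\rho_j\le m,\qquad\varphi_j\le\kappa mc=\eta,\qquad V_j\le mB(m)\le\eta M\le\eta T.
\]
Every modification below keeps $K_{j-1}$, keeps $D\le m$, and leaves all stages other than $j$ off. In particular, it gives a clear set.

Consider removing an element of $X_{j-1}\setminus K_{j-1}$, an element of $Z_j$, or an element of $Y$ that is in no pair counted by $p_j$. Each such removal keeps $V_j$ and raises $\Pi_jV_j$ by at most $\eta$. The only other effect on $d$ is that the first may raise $(\eta/M)x_{j-1}z_{j-1}$ by $\eta$ when $j>1$. By (S2), $A$ has no such elements. Consequently, $x_{j-1}\ge T-c$, $z_j=M$ and $|A\cap Y|=p_j\le m$, so $\Pi_j\ge1/4$. Since $\beta\ge12$, fact (e) now gives $p_j=D$.

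Suppose that $D<m$, which excludes case (I). Then some pair $(v,u)\in P_j$ has $v\in A$, and by the previous paragraph $u\notin A$. Swapping $v$ for $u$ changes $V_j$ from $D\varphi_j$ to $(D+1)\varphi_j$ and does not increase $\Pi_j$. Thus $d$ grows by at most $\eta$, contradicting (S3). Hence $p_j=D=m$ and $V_j=m\varphi_j$.

If $|A\cap X_j|>T$, removing an element of $X_j\setminus K_j$ keeps $x_j=0$ and raises $d$ by at most $m\kappa c=\eta$, contradicting (S2). So $|A\cap X_j|=T$ and $\rho_j=m$. Adding a missing element of $K_j$ now lowers $\varphi_j$ by at least $\kappa m$. It therefore lowers $d$ by at least $\kappa m^2/4=\eta m/(4c)\ge3$, contradicting (S1).

\paragraph{The last block.} We know that $K_L\subseteq A$ and that no stage is on. Removing an element of $X_L\setminus K_L$ would affect only $(\eta/M)x_Lz_L$, and would raise it by at most $\eta$. By (S2), $A\cap X_L=K_L$.
\end{proof}

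\begin{proof}[Proof of Theorem~\ref{thm:large}]
Say that $S$ \emph{opens} $j$ if $K_j\subseteq S$ and $x_j>0$. The formula for $f(S)$ uses the secrets in only three places.
\begin{itemize}[nosep]
\item The last term of~\eqref{eq:d} equals $\one{S\text{ does not open }j}(4^{x_j}-1)$.
\item The set is clear exactly when $\omega\le\omega_0$ and it opens $j-1$ for every stage $j$ that is on.
\item On clear sets, the value involves $V_j$ for the stages with $\Pi_j>0$. If $p_j=0$, then $V_j=DB(\rho_j)$ involves no secret.
\end{itemize}
Define $f_i$ by this formula, under the convention that $p_j=0$ and $S$ does not open $j$ for all $j>i$. Let $\Skip_i(S)$ be the event that $S$ opens some $j>i$. Let $\Hit_i(S)$ be the event that $y>0$, $D\le\omega_0$ and $p_{i+1}>0$.

Both events are independent of $\sigma_1,\dots,\sigma_i$. A set that opens $j$ has fewer than $T$ elements in $X_j$, so a skip has probability at most $L(T/|X_1|)^c=O(n^{1-\gamma c})\le n^{-C}$. A hit has probability at most $m\cdot(M/|Y|)\cdot(\omega_0/|H|)$, which is $O(1/n)$ in case (I) and $O(1/(nk))$ otherwise. This proves (L1).

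Suppose that there is no skip. Then $S$ is not a solution, by Lemma~\ref{lem:last}. If the set is clear, no stage after $i+1$ is on. Hence $f(S)=f_{i+1}(S)$. The value $p_{i+1}$ matters only if the set is clear and $y>0$, so without a hit we also have $f(S)=f_i(S)$. This proves (L2).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stationary}}\label{app:stationary}

The algorithm returns only sets that it has verified, and $f(S)$ never decreases. Given $\tau$, an iteration makes $O(\tau)$ queries in expectation. It thus suffices to bound the expected sum of $\tau$ over all iterations.

An iteration that starts with $\gap(S)\le\eps f(S)$ returns with probability $\E[\tau\mid S]/n'$. The algorithm returns at most once, so these iterations contribute at most $n'$ to the expected sum.

Now fix $S$ with $\gap(S)>\eps f(S)$. Among the sets $S'$ that attain $\gap(S)$, take one that maximizes $|S'\cap S|$. Let $U=S'\setminus S$, $V=S\setminus S'$ and $t=|U|=|V|\ge1$. Every element of $U$ has a strictly higher score than every element of $V$. The preliminary search therefore stops once it has met both sets, so $\E[\tau]\le2n'/t$.

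Conversely, $S'$ consists of $k$ elements of highest score, so any $u\notin S$ and $v\in S$ with $\nabla_u>\nabla_v$ satisfy $u\in U$ or $v\in V$. The search cannot stop early without meeting $U\cup V$, and a union bound gives $\Pr[\tau<n'/(4t)]\le1/2$.

Given any $\tau\ge n'/(4t)$, the first fresh sample meets $U$ with probability at least $1-e^{-1/4}\ge1/5$. Independently, the second meets $V$ with at least the same probability. When both happen, the first such elements $u'$ and $v'$ are uniform in $U$ and $V$. The swap then gains at least $\nabla_u-\nabla_v\ge\nabla_{u'}-\nabla_{v'}$, whose expectation is $\gap(S)/t$. Hence, the expected gain of the iteration is at least
\[
\frac{\gap(S)}{50t}\ge\frac{\gap(S)\,\E[\tau]}{100n'}\ge\frac{\eps\,\OPT}{1200n'}\,\E[\tau].
\]
The total gain is at most $\OPT$, so these iterations contribute at most $1200n'/\eps$ to the expected sum.\qed

\subsection{Proof of Theorem~\ref{thm:monotone}}\label{app:monotone}

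By monotonicity, a removal gains nothing, and a move that brings in $u$ gains at most $f(u\mid S)$.

\paragraph{The case $\eps>1$.} We use the descending thresholds of Badanidiyuru and Vondr\'ak~\cite{BV}. By Lemma~\ref{lem:init}, we can find $\theta$ with $\OPT<k\theta\le13\,\OPT$. Start with $S=\emptyset$. In each pass, scan $\cN$ and add $u$ whenever $|S|<k$ and $f(u\mid S)\ge\theta$. After a pass, stop if $f(S)\ge k\theta$, and otherwise divide $\theta$ by $\eps$.

If the algorithm does not stop after a pass, then $|S|<k$, and so all marginals are below $\theta$. In that case $\OPT\le f(S)+k\theta<2k\theta$. Hence, there are $O(1)$ passes. The last pass is not the first, because initially $k\theta>\OPT$. The pass before it left all marginals below $\eps\theta$, where $\theta$ is the final threshold. Since $\eps\theta\le\eps f(S)/k$, the output is an $\eps$-local optimum.

\paragraph{The case $\eps\ge4/5$.} We may assume $\eps=4/5$. Let $\delta=10^{-3}$. Start from the set $S$ of Lemma~\ref{lem:init}, padded with arbitrary elements to size $k$, and write $\nu=f(S)/k$ for the current set. The algorithm works in epochs and maintains a \emph{protected} set $P\subseteq S$. An epoch begins by setting $P=\emptyset$, $\mu=(1+\delta)\nu$ and $\theta=\mu/(1-3\delta)<1.004\mu$. It ends once $\nu\ge\mu$. There are $O(1)$ epochs.

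Let $R(P)$ contain each element of $P$ independently with probability $1-\delta$. To \emph{test} $u\notin S$, draw $t=\Theta(\log n)$ copies of $R(P)$, and call a copy $R$ \emph{good} if $f(u\mid R)\le\theta$. If fewer than $\delta t$ copies are good, declare $u$ \emph{heavy}. Otherwise, let $I_u$ be the intersection of the good copies.

The test \emph{errs} if it declares $u$ heavy although $\E f(u\mid R(P))<(1-2\delta)\theta$, or if it gives $|I_u|\ge4/\delta^2$. In the first situation each copy is good with probability more than $2\delta$, so this error has probability at most $e^{-\delta t/4}$ by a Chernoff bound. The second error has probability at most $2^tk^{4/\delta^2}e^{-4t}$, by a union bound over the good copies and their common elements. With a large enough constant in $t$, none of the first $O(nk)$ tests errs, with probability at least $2/3$. We assume this below.

In each iteration, compute all scores, let $U=\{u\notin S:\nabla_u>\eps\nu\}$, and apply the first rule that is possible. An element that leaves $S$ also leaves $P$.
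\begin{enumerate}[nosep]
\item If there are $u\in U$ and $v\in S$ with $\nabla_v<\theta-\eps\nu$, swap them.
\item Test all $u\in U$. If one is heavy, swap it for the element of lowest score in $S\setminus P$, and add it to $P$.
\item If a swap of some $u\in U$ and $v\in I_u$ gains more than $\eps\nu$, make it.
\item Return $S$.
\end{enumerate}

The returned set is an $\eps$-local optimum. Only swaps with $u\in U$ and $v\notin I_u$ need checking. For such a pair, some good copy lies in $S-v$, so $f(u\mid S-v)\le\theta$. Since rule~1 does not apply, the swap gains $f(u\mid S-v)-\nabla_v\le\eps\nu$.

It remains to count iterations. Order $P$ by the time of last insertion. The predecessors of each $u\in P$ were all protected when $u$ was declared heavy. By monotonicity and submodularity,
\[
f(P)\ge\E f(R(P))\ge(1-\delta)(1-2\delta)\theta|P|\ge\mu|P|.
\]
Within an epoch $\nu<\mu$, so $|P|<k$. Moreover, the scores in $S\setminus P$ sum to at most $f(S)-f(P)\le\nu(k-|P|)$. Thus, rule~2 lowers $f(S)$ by at most $(1-\eps)\nu\le0.2\mu$, and it raises the potential
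\[
\Psi=f(S)+0.21\mu|P|
\]
by at least $0.01\mu$. As long as $\Psi$ has not decreased in the epoch, $\nu\ge\mu/(1+\delta)-0.21\mu\ge0.789\mu$. Rule~1 then raises $f(S)$ by at least $2\eps\nu-\theta\ge0.25\mu$, and rule~3 raises it by at least $\eps\nu\ge0.25\mu$. Both lower $|P|$ by at most $1$. By induction, every swap raises $\Psi$ by at least $0.01\mu$.

Since $\Psi<1.21k\mu$ within an epoch, each epoch has $O(k)$ iterations. Each iteration makes $O(n\log n)$ queries, for a total of $O(nk\log n)$. We stop the algorithm if it exceeds this bound.\qed

\end{document}
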